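# Covariance is not enough for shallow neural networks on geospatial data

Claude

*Autonomous unpublished manuscript*

## Abstract

NN-GLS (Zhan and Datta, 2025) fits a neural network to spatial data with a generalized least squares loss. Its motivation, the Gauss–Markov theorem, uses only the error covariance, whereas its guarantees assume Gaussian process errors. We study how far this assumption can be relaxed for one-layer sigmoid networks with $d\ge2$ covariates. The errors have sub-Gaussian marginals and a well-conditioned covariance, and the working precision matrix is well conditioned with bounded absolute row sums.

With no further condition on the errors, NN-GLS is consistent if the $\ell_1$ bound on its output weights is $o(n^{1/d})$. This threshold is sharp. Once the width and both weight bounds grow faster, consistency fails for a stationary ergodic error field that is independent of the covariates and has exactly the bivariate laws of a Matérn Gaussian process.

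We then take i.i.d. uniform covariates and require linear combinations of the errors to have conditional $k$th moments at most twice the Gaussian ones. For networks of width $r\ge d+1$, with a fixed $\ell_1$ bound on the output weights and inner weights up to $n$, the minimax squared error is
$$
n^{-\frac{k}{k+2d}}\,\big(r\wedge n^{\frac d{2d+1}}\big)^{\frac{(k-2d-2)_+}{k+2d}}
$$
up to a factor $\log^2n$, and NN-GLS attains it. At fixed width, no finite $k$ restores the Gaussian rate. For wide networks, the Gaussian exponent is restored exactly when $k\ge 2d+2$.

*Keywords:* geostatistics, neural networks, generalized least squares, non-Gaussian random fields, minimax lower bound, ridgelets.

## 1 Introduction

Much of classical geostatistics is a second-order theory. Generalized least squares (GLS) is the best linear unbiased estimator of a linear mean, and kriging is the best linear unbiased predictor, under any error law with the stated covariance. The Gaussian process (GP) is often a convenience, and it is usually checked through low-order summaries such as histograms and variograms.

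Zhan and Datta (2025) carried GLS over to non-linear means. Their method, *NN-GLS*, trains a neural network with the GLS loss. For GP errors, they proved that a one-layer network of width $r$ is consistent and has squared estimation error $O_p(r\log n/n)$. Given the Gauss–Markov motivation, one might hope to prove the same results from the covariance alone, or from the covariance and a few higher moments. We show that this is impossible and find what holds instead.

Our first contribution concerns consistency. Without joint Gaussianity, the admissible size of the output weights falls from nearly $n^{1/2}$ to $n^{1/d}$. The counterexample is stationary and ergodic, and it agrees with a Matérn GP at every pair of sites. In higher covariate dimension, it can be made to agree at every $k$ sites.

Our second contribution is the minimax rate, up to logarithms, under a $k$th-moment condition on the errors, with uniform covariates and bounded output weights. The lower bound applies to every estimator, even one that knows the error law. For $k\le2d+2$, a network with $d+1$ hidden units is as hard to estimate as one of any width. For $k=2$, the optimal rate $n^{-1/(d+1)}$ is attained by a histogram, so networks have no advantage in rate over linear smoothers.

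Earlier analyses of non-linear least squares typically assume independent, mixing or jointly Gaussian errors, or i.i.d. covariates that are independent of the errors (see Section S1). To our knowledge, neither the threshold nor the rate has appeared before.

Section 2 recalls NN-GLS. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Section S2.

## 2 Preliminaries

### 2.1 Neural networks with the GLS loss

At locations $s_1,\dots,s_n$ we observe covariates $X_i\in[0,1]^d$, with $d\ge2$, and responses
$$
Y_i=f_0(X_i)+\epsilon_i .
$$
We identify a function with its vector of values at the $X_i$. Let $\sigma(t)=1/(1+e^{-t})$ and
$$
\mathcal F(r,V,M)=\Big\{\alpha_0+\sum_{j=1}^r\alpha_j\sigma(\gamma_j^\top x+\gamma_{0j}):\ \sum_{j=0}^r|\alpha_j|\le V,\ \ |\gamma_j|_1+|\gamma_{0j}|\le M\Big\}.
$$
Given a working precision matrix $Q$ and a class $\mathcal F_n=\mathcal F(r_n,V_n,M_n)$ with $M_n<\infty$, the NN-GLS estimate $\hat f$ is any measurable minimizer of $(Y-f)^\top Q(Y-f)$ over $\mathcal F_n$.

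### 2.2 Guarantees under Gaussian errors

Suppose that $\epsilon\sim N(0,\Sigma)$ and that the eigenvalues of $\Sigma$ and $Q$ are bounded away from zero and infinity. Zhan and Datta (2025), extending Shen et al. (2023), prove consistency for every continuous $f_0$ when $r_n,V_n,M_n\to\infty$ and
$$
r_nV_n^2\log(r_nV_n)=o(n).\tag{1}
$$
They also bound the squared error by the order of the squared approximation error plus $r_n\log n/n$. The dimension $d$ appears in no exponent of (1) or of this last term.

## 3 Theory

### 3.1 Notation and assumptions

Write $|v|$ for the Euclidean norm, $\langle u,v\rangle_n=u^\top v/n$ and $\|v\|_n^2=\langle v,v\rangle_n$. The norm of $L^2([0,1]^d)$ is $\|\cdot\|$. Constants $c,C>0$ may change from line to line. They may depend on $d$, $k$, $\Lambda$, and on $V$ when it is fixed, but never on $n$, $r$ or $M$.

**Assumption 1 (Covariance and working precision).** The symmetric matrices $\Sigma$ and $Q$ are non-random and have eigenvalues in $[\Lambda^{-1},\Lambda]$. The absolute row sums of $Q$ are at most $\Lambda$.

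The eigenvalue bounds are equivalent to those of Zhan and Datta. Given these bounds, the row sum condition holds whenever $Q$ has boundedly many non-zero entries per row. This covers $Q=I$ and the nearest neighbor precision matrices in their theory. It also holds for $Q=\Sigma^{-1}$ with a Matérn covariance on separated locations (Jaffard, 1990).

We replace Gaussianity by the following class of error laws.

**Definition 1.** Let $k\ge2$ be real and let $G\sim N(0,\Sigma)$. The errors belong to $\mathcal P_k$ if, conditionally on the covariates,

- (a) $\mathbb E\epsilon=0$ and $\mathrm{Cov}(\epsilon)=\Sigma$;
- (b) $\mathbb E|v^\top\epsilon|^k\le2\,\mathbb E|v^\top G|^k$ for all $v\in\mathbb R^n$;
- (c) $\mathbb E\exp\{\epsilon_i^2/(8\Sigma_{ii})\}\le2$ for all $i$.

The GP belongs to every $\mathcal P_k$. For $k=2$, condition (b) follows from (a). Condition (c) excludes heavy-tailed marginals, so the difficulties below come from dependence.

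### 3.2 Consistency

**Theorem 1 (Consistency without Gaussianity).** *Suppose Assumption 1 holds and the errors belong to $\mathcal P_2$. Let $r_n,V_n,M_n\to\infty$ with $V_n=o(n^{1/d})$. Then, for arbitrary covariates and every continuous $f_0$,*
$$
\mathbb E\|\hat f-f_0\|_n^2\to0 .
$$

For large $d$, this restricts $V_n$ far more than (1) does. The next result shows that the restriction is needed.

### 3.3 Fields that imitate a Matérn Gaussian process

Take the locations to be $\{1,\dots,L\}^2$, so that $n=L^2$. Put $\Gamma_k=(k^3-k)/6$.

**Theorem 2 (Stationary ergodic counterexample).** *Fix an integer $k\ge2$ and any Matérn covariance, with or without a nugget. Suppose that*
$$
\min(r_n,V_n,M_n)\,/\,n^{\Gamma_k/d}\to\infty .
$$
*Then there are mutually independent random fields $X$ and $\epsilon$ on $\mathbb Z^2$ with the following properties.*

1. *The pair $(X,\epsilon)$ is strictly stationary and ergodic.*
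2. *At any $k$ distinct sites, the covariates are i.i.d. uniform on $[0,1]^d$, and the errors are jointly Gaussian with mean zero and the given covariance.*
3. *For every sequence of working precision matrices satisfying Assumption 1, there is $c>0$ such that, for every continuous $f_0$,*
$$
\limsup_{L\to\infty}\ \mathbb P\big(\|\hat f-f_0\|_n>c\big)=1 .
$$

These errors belong to $\mathcal P_2$, and $\Gamma_2=1$. So the threshold $n^{1/d}$ in Theorem 1 is sharp, even when $Q=\Sigma^{-1}$.

Condition (1) allows $r_n\asymp V_n\asymp M_n\asymp n^a$ for every $a<1/3$. Consistency under (1) therefore fails for pairwise Gaussian errors once $d\ge4$, and for $k$-wise Gaussian errors once $d>3\Gamma_k$.

Low-order summaries of the errors do not reveal the failure. By the ergodic theorem, their histogram, and their variogram and scatterplot at each fixed lag, have the same limits as under the GP.

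### 3.4 Finite-sample error rates

We now fix $V>0$ and let the covariates be i.i.d. uniform on $[0,1]^d$. Expectations average over covariates and errors. Define
$$
\rho_k(n,r)=n^{-\frac{k}{k+2d}}\,\big(r\wedge n^{\frac d{2d+1}}\big)^{\frac{(k-2d-2)_+}{k+2d}} .\tag{2}
$$

**Theorem 3 (Minimax lower bound).** *In this setting, let $\Sigma$ satisfy Assumption 1 and let $k\ge2$. For all large $n$, all $r\ge d+1$ and all $M\ge n$, there is an error law in $\mathcal P_k$ under which*
$$
\inf_{\tilde f}\ \sup_{f_0\in\mathcal F(r,V,M)}\mathbb E\|\tilde f-f_0\|_n^2\ \ge\ c\,\rho_k(n,r).
$$
*The infimum is over all estimators, including those that use the error law.*

**Theorem 4 (NN-GLS attains the bound).** *In the same setting, suppose Assumption 1 holds and the errors belong to $\mathcal P_k$. For all $n\ge2$, $r\ge1$ and $M<\infty$, and every continuous $f_0$, NN-GLS over $\mathcal F(r,V,M)$ satisfies*
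$$
\mathbb E\|\hat f-f_0\|_n^2\le C\inf_{f\in\mathcal F(r,V,M)}\|f-f_0\|^2+C\rho_k(n,r)\log^2n .
$$

The table lists the resulting squared errors, ignoring logarithms.

| Errors | Fixed width $r\ge d+1$ | Width $r\ge n^{d/(2d+1)}$ |
|---|---|---|
| $\mathcal P_2$ | $n^{-1/(d+1)}$ | $n^{-1/(d+1)}$ |
| $\mathcal P_k$, $k\le2d+2$ | $n^{-k/(k+2d)}$ | $n^{-k/(k+2d)}$ |
| $\mathcal P_k$, $k\ge2d+2$ | $n^{-k/(k+2d)}$ | $n^{-(d+1)/(2d+1)}$ |
| Gaussian (known) | $n^{-1}$ | $n^{-(d+1)/(2d+1)}$ |

The air pollution analysis of Zhan and Datta has $d=6$. In that dimension the rate is $n^{-1/7}$ under $\mathcal P_2$ and $n^{-1/4}$ under $\mathcal P_4$. Fourteen moments are needed to recover the Gaussian exponent for wide networks.

The reason is geometric. A few hidden units can form a ripple concentrated on a slab of thickness $w$ in covariate space, and there are about $w^{-d}$ essentially different slabs. Adding one randomly placed ripple to Gaussian noise barely changes the $k$th moment of any linear statistic, provided $nw^{1+2d/k}$ is small. No estimator can then distinguish a ripple in the mean from a ripple in the noise.

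## 4 Discussion

The error covariance determines the mean squared error of linear GLS. For NN-GLS it determines neither the rate nor consistency. The loss of rate is not a defect of the method, since under the conditions of Section 3.4 NN-GLS is minimax up to logarithms for every $k$, without knowing $k$. The faster Gaussian rate relies on high-order joint behavior of the errors.

The two constructions have different limitations. In Theorem 3, the error law depends on $n$ and on the covariates, although its conditional mean and covariance are exactly $0$ and $\Sigma$. Theorem 2 uses one error field, independent of the covariates. However, its covariates are only $k$-wise independent, and failure is proved along a subsequence. Both are worst-case constructions and are not proposed as models for real data.

We do not claim that the exponent $\Gamma_k/d$ is sharp for $k\ge3$, or that the factor $\log^2n$ is necessary. The results on NN-GLS concern exact minimizers over one-layer networks with a non-random working precision matrix.

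# Supplementary material

## S1 Brief review of related theory

Rates for neural networks under mixing conditions go back to Chen and Shen (1998). Deb and Mukherjee (2024) allow slowly decaying mixing coefficients. Nobel (1999) showed that ergodicity alone does not permit universally consistent regression.

When i.i.d. covariates are independent of the errors, dependence among the errors does little harm to the estimation of a centered function (Yang, 2001; Han and Wellner, 2019). Each of our constructions drops one of those two hypotheses.

Han and Wellner (2019), Kuchibhotla and Patra (2022) and Fan et al. (2022) relate least squares rates to moments of individual errors. Their obstruction is heavy tails. Our errors have light marginal tails, and our moments are those of linear combinations. The Gaussian rate for wide networks corresponds to the entropy bounds of Makovoz (1996) and Siegel and Xu (2024).

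Several of our tools are borrowed. Random polynomials as a source of $k$-wise independence are due to Joffe (1974). Such independence was used against the central limit theorem by Janson (1988) and Bradley and Pruss (2009). Our ergodicity argument is the standard one for skew products (Furstenberg, 1961). Placing a copy of the signal in the noise is the symmetrization idea of Blackwell et al. (1960). The ridgelet identities are due to Candès (1999), and Lemma S2 is a sigmoid version of the sparsity estimate in Candès (2001).

## S2 Proofs

Two elementary facts are used repeatedly. First, comparing the losses of $\hat f$ and any $f\in\mathcal F_n$ gives
$$
\Lambda^{-1}\|\hat f-f_0\|_n^2\le\Lambda\|f-f_0\|_n^2+2\langle Q\epsilon,\hat f-f\rangle_n .\tag{S1}
$$
Second, each non-constant hidden unit is an average of parallel half-spaces. That is, for a unit vector $v$ and a probability measure $\mu$,
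$$
\sigma(\gamma^\top x+\gamma_0)=\int 1\{v^\top x>t\}\,\mu(dt).\tag{S2}
$$

### S2.1 Proof of consistency

*Proof of Theorem 1.* Fix $\eta>0$ and a network $f$ with $\|f-f_0\|_\infty\le\eta$ (Hornik et al., 1989). It belongs to $\mathcal F_n$ for large $n$. Put $g=\hat f-f$ and $\xi=Q\epsilon$.

Any $n$ points of $\mathbb R^d$, $d\ge2$, can be ordered so that every half-space separates at most $Cn^{1-1/d}$ consecutive pairs (Chazelle and Welzl, 1989). In this order, (S2) gives
$$
\sum_i|g(X_{i+1})-g(X_i)|\le CV_nn^{1-1/d}.
$$
Split the sequence into consecutive blocks of length $\ell$, the last possibly shorter. Let $\Pi$ be the orthogonal projection that averages within blocks. Then $n^{-1}|g-\Pi g|_1\le C\ell V_nn^{-1/d}$.

Write $\xi_i^>=\xi_i1\{|\xi_i|>K\}$. Splitting $g=\Pi g+(g-\Pi g)$, and truncating $\xi$ at $K$ in the second part, gives
$$
\langle\xi,g\rangle_n\le\big(\|\Pi\xi\|_n+\|\xi^>\|_n\big)\|g\|_n+CK\ell V_nn^{-1/d}.
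$$
By (a), $\mathbb E\|\Pi\xi\|_n^2\le\Lambda^3(\ell^{-1}+n^{-1})$. By (c) and the row sum bound, $\mathbb E\xi_i^4\le C$, so $\mathbb E\|\xi^>\|_n^2\le CK^{-2}$.

Insert these bounds into (S1), using $\|g\|_n\le\|\hat f-f_0\|_n+\eta$. This yields
$$
\limsup_n\mathbb E\|\hat f-f_0\|_n^2\le C(\eta^2+\ell^{-1}+K^{-2}).
$$
Let $\eta\to0$ and $\ell,K\to\infty$. ∎

### S2.2 Proof of the counterexample

*Proof of Theorem 2.* On $\mathbb Z^2$, a Matérn covariance has a spectral density bounded away from zero and infinity. It can therefore be written as $C_0(s-t)+\tau^21\{s=t\}$, where $\tau>0$ and $C_0$ is a covariance with a spectral density. Let $G$ be the centered Gaussian field with covariance $C_0$. This field is mixing.

**Step 1: the fields.** For $j=0,\dots,d$ and $s\in\mathbb Z^2$, define $\Theta_j(s)=H_j(s)+P_j(s)$ modulo one, with values in $[0,1)$, where
$$
H_j(s)=\sum_{|\alpha|=k}\beta_{j\alpha}s^\alpha,\qquad P_j(s)=\sum_{|\alpha|\le k-1}U_{j\alpha}s^\alpha .
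$$
Here $\alpha$ is a multi-index. The $U_{j\alpha}$ are i.i.d. uniform on $\mathbb R/\mathbb Z$ and independent of $G$. The real numbers $\beta_{j\alpha}$ are chosen in Step 3. With $\Phi$ the standard normal distribution function, set
$$
X(s)=(\Theta_1(s),\dots,\Theta_d(s)),\qquad \zeta(s)=\Phi^{-1}(\Theta_0(s)),\qquad \epsilon(s)=G(s)+\tau\zeta(s).
$$
The fields $X$ and $\epsilon$ are independent.

Polynomials of degree at most $k-1$ interpolate arbitrary values at $k$ distinct sites. The map from the coefficients of $P_j$ to its values at those sites is therefore a surjective homomorphism of tori. Hence these values are i.i.d. uniform, which proves property 2.

**Step 2: stationarity and ergodicity.** A shift by $t\in\mathbb Z^2$ replaces $P_j$ by
$$
P_j(\cdot+t)+H_j(\cdot+t)-H_j .
$$
This is an affine map of the coefficient torus with unipotent integer linear part. It preserves the uniform measure, which gives stationarity.

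Suppose that $1$ and the $\beta_{j\alpha}$ are rationally independent. A character of the coefficient torus has the form $\exp\{2\pi i\sum_jm_j(P_j)\}$, where each $m_j$ is an integer linear form in the coefficients. The shift maps it to the character indexed by $m_j^t(P)=m_j(P(\cdot+t))$, multiplied by
$$
\exp\Big\{2\pi i\sum_jm_j\big(H_j(\cdot+t)-H_j\big)\Big\}.\tag{S3}
$$
An invariant $L^2$ function can have a non-zero Fourier coefficient at $m$ only if the orbit $\{m^t\}$ is finite. Since $m^t$ is polynomial in $t$, it must then be constant, and (S3) must equal one.

Differentiating in $t$ shows that each $m_j$ vanishes on polynomials of degree at most $k-2$. Taking $t=(1,0)$ in (S3) now gives
$$
\sum_j\sum_{|\alpha|=k-1}m_{j\alpha}(\alpha_1+1)\,\beta_{j,\alpha+(1,0)}\in\mathbb Z ,
$$
which forces $m=0$. The action on the torus is thus ergodic. Its product with the mixing field $G$ is ergodic as well, which proves property 1.

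**Step 3: choice of $\beta$.** Let $N_n=\min(r_n,V_n,M_n)$ and $0<\delta\le1$. Let $\mathcal E(L,\delta)$ be the event that some $\kappa\in\mathbb Z^d$ with $|\kappa|_1\le\delta N_n$ and some $z\in[0,1]$ satisfy
$$
\mathrm{dist}\big(\Theta_0(s)-\kappa^\top X(s)-z,\ \mathbb Z\big)<\delta\quad\text{for all }s\in\{1,\dots,L\}^2 .
$$
This condition is open in $(U,\beta)$. By Fatou's lemma, its probability is lower semicontinuous in $\beta$.

Let $\mathcal R$ be the set of rational $\beta$ with $\beta_0\equiv\ell\beta_1$ modulo one for some integer $\ell$, where $\beta_j=(\beta_{j\alpha})_\alpha$. This set is dense. Indeed, by Kronecker's theorem the multiples of a generic $\beta_1$ are dense modulo one. We may choose $\ell$ to approximate a given $\beta_0$ and then perturb $\beta_1$ to be rational.

Fix $\beta\in\mathcal R$ with common denominator $D$. For $\kappa\in(\ell,0,\dots,0)+D\mathbb Z^d$, the terms of degree $k$ cancel modulo one, so
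$$
\Theta_0-\kappa^\top X\equiv P^\kappa:=P_0-\sum_{j\ge1}\kappa_jP_j .
$$
For $\kappa\ne\kappa'$, the vectors $(1,-\kappa)$ and $(1,-\kappa')$ are linearly independent. Hence the coefficient vectors of the $P^\kappa$ are uniform and pairwise independent.

Let $E_\kappa$ be the event that, for $1\le|\alpha|\le k-1$, the coefficient of $s^\alpha$ in $P^\kappa$ is within $\delta k^{-2}L^{-|\alpha|}$ of an integer. Since
$$
\sum_{|\alpha|\le k-1}|\alpha|=\sum_{l=1}^{k-1}l(l+1)=2\Gamma_k,
$$
this event has probability $c_\delta n^{-\Gamma_k}$. It implies $\mathcal E(L,\delta)$ whenever $|\kappa|_1\le\delta N_n$.

For large $L$, there are at least $c(\delta N_n/D)^d$ such $\kappa$. So the expected number of events $E_\kappa$ that occur tends to infinity. Chebyshev's inequality gives $\mathbb P\{\mathcal E(L,\delta)\}\to1$.

It follows that, for each $j\ge1$, the set
$$
\big\{\beta:\ \mathbb P\{\mathcal E(L,1/j)\}>1-1/j\ \text{ for some }L\ge j\big\}
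$$
is open and dense. Rational independence also holds on a dense $G_\delta$ set. By Baire's theorem, we can fix $\beta$ satisfying the hypothesis of Step 2, together with $L_j\to\infty$ such that $\mathbb P\{\mathcal E(L_j,1/j)\}\to1$. All limits below are along $L_j$.

**Step 4: a small network fits $\tau\zeta$.** Fix $\eta>0$. Choose a Lipschitz function $\phi$ of period one with $\int_0^1(\phi-\tau\Phi^{-1})^2<\eta^2$. By pairwise independence, $\|\phi(\Theta_0)-\tau\zeta\|_n\le\eta$ with probability tending to one. On $\mathcal E(L_j,1/j)$ we also have, at every site,
$$
|\phi(\Theta_0)-\phi(\kappa^\top X+z)|\le\mathrm{Lip}(\phi)/j .
$$

The argument $t=\kappa^\top x+z$ lies in $[-q,q]$, where $q=|\kappa|_1+1$. Take a grid $-q=t_0<t_1<\cdots$ of this interval with mesh $h$, and put
$$
g(x)=\phi(t_0)+\sum_{i\ge1}\{\phi(t_i)-\phi(t_{i-1})\}\,\sigma\big((t-t_i)/h\big).
$$
This is a step approximation of $\phi$ convolved with a logistic density of scale $h$. Thus $|g(x)-\phi(t)|\le C\,\mathrm{Lip}(\phi)h\le\eta$ for a fixed small $h$.

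The width and both weight bounds of $g$ are $O(q)=o(N_n)$. Let $f$ be a fixed network with $\|f-f_0\|_\infty\le\eta$. Then, with probability tending to one,
$$
f+g\in\mathcal F_n\qquad\text{and}\qquad\|Y-(f+g)-G\|_n\le4\eta .\tag{S4}
$$

**Step 5: inconsistency.** Write $\|v\|_Q^2=v^\top Qv/n$. By (S4), $\|Y-\hat f\|_Q\le\|G\|_Q+4\sqrt\Lambda\,\eta$.

The cross term $G^\top Q\zeta/n$ has mean zero and variance $O(1/n)$. Also $\|\zeta\|_n^2\to1$ and $\|G\|_n^2\to C_0(0)$ in probability. So, with probability tending to one, $\|G\|_Q$ is bounded by a constant and
$$
\|\epsilon\|_Q^2\ge\|G\|_Q^2+\tau^2/(2\Lambda).
$$
On this event, $\|\epsilon\|_Q-\|G\|_Q\ge c_1$ for some $c_1>0$ that depends on neither $\eta$ nor $f_0$. Hence
$$
\sqrt\Lambda\,\|\hat f-f_0\|_n\ge\|\epsilon\|_Q-\|Y-\hat f\|_Q\ge c_1-4\sqrt\Lambda\,\eta .
$$
Taking $\eta$ small proves property 3. ∎

### S2.3 Proof of the lower bound

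For a real Schwartz function $\psi$ and a compactly supported $F\in L^2(\mathbb R^d)$, define the ridgelet transform
$$
W_aF(u,b)=\int F(x)\,\psi\Big(\frac{u^\top x-b}{a}\Big)dx,\qquad(u,b)\in S^{d-1}\times\mathbb R .
$$
Its Fourier transform in $b$, at frequency $t$, has modulus $a|\widehat\psi(at)||\widehat F(tu)|$. If $|\widehat\psi(t)|^2\le C|t|^{d-1}$, then Plancherel's theorem and polar coordinates give
$$
\|W_aF\|_2^2\le Ca^{d+1}\|F\|_2^2 .\tag{S5}
$$

In this subsection, take
$$
\psi(t)=\sum_{j=0}^d(-1)^j\binom dj\sigma(t-j).
$$
This is a non-zero analytic Schwartz function. It satisfies $|\widehat\psi(t)|\le|1-e^{-it}|^d/|t|$, so (S5) applies.

For $0<w\le1$, let $\theta(x)=\psi((u^\top x-b)/w)$, where $(u,b)$ has the uniform law $\pi$ on $S^{d-1}\times[-2\sqrt d,2\sqrt d]$. Integrating in $b$ shows that, for all $x\in[0,1]^d$ and $q\in\{2,k\}$,
$$
cw\le\mathbb E_\pi|\theta(x)|^q\le Cw .\tag{S6}
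$$

**Lemma S1.** *For i.i.d. uniform covariates and $q\in\{2,k\}$,*
$$
\mathbb E\sup_{|v|\le1}\Big\|\sum_iv_i\theta(X_i)\Big\|_{L^q(\pi)}^2\le C\big(nw^{1+2d/q}+w^{2/q}\log n\big).
$$

*Proof.* Let $q'$ be the conjugate exponent. We use Theorem 2 of Guédon et al. (2008, arXiv numbering) for the space $L^{q'}(\pi)$, whose modulus of convexity has power type 2. For i.i.d. $Z_i\in L^q(\pi)$ with $\|Z_i\|_q\le K$, it gives
$$
\mathbb E\sup_{\|y\|_{q'}\le1}\sum_{i=1}^n\langle Z_i,y\rangle^2\le2n\sup_{\|y\|_{q'}\le1}\mathbb E\langle Z_1,y\rangle^2+C_qK^2\log n .
$$
Take $Z_i=\theta(X_i)$, viewed as a function of $(u,b)$. By (S6), $K^2\le Cw^{2/q}$.

By duality, the left side is the quantity in the lemma. The supremum on the right is the squared norm of $W_w:L^2([0,1]^d)\to L^q(\pi)$. For $\|F\|\le1$, we have $\|W_wF\|_2^2\le Cw^{d+1}$ by (S5), and $\|W_wF\|_\infty^2\le Cw$ by Cauchy–Schwarz. Hölder's inequality then gives $\|W_wF\|_q^2\le Cw^{1+2d/q}$. ∎

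*Proof of Theorem 3.* If $k\le2d+2$, put $\ell=1$. Otherwise put $\ell=\lfloor\min\{r/(d+1),\,n^{d/(2d+1)}\}\rfloor$. Define $w$ by
$$
nw^{1+2d/k}=\ell^{2-2/k}.
$$
Since $1\le\ell\le n^{d/(2d+1)}$, we have
$$
n^{-\frac k{k+2d}}\le w\le n^{-\frac1{2d+1}},\qquad nw^{d+1}=\ell\,(\ell w^d)^{1-2/k}\le\ell,\qquad \frac w\ell\ge c\rho_k(n,r).\tag{S7}
$$

**The prior.** Let
$$
f=\frac\eta\ell\sum_{j=1}^\ell\varsigma_j\theta_j ,
$$
where the $\theta_j$ are independent copies of $\theta$, the $\varsigma_j$ are independent random signs, and $\eta>0$ is a small constant. This network has $(d+1)\ell\le r$ hidden units. Its output weights have $\ell_1$ norm $2^d\eta\le V$, and its inner weights are at most $C/w\le n$ for large $n$. So $f\in\mathcal F(r,V,M)$.

By Lemma S1, (S7) and Markov's inequality, there is a set $\mathcal A$ of covariate configurations, of probability at least $1/2$, on which
$$
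\|v^\top\theta\|_{L^2(\pi)}\le C\ell^{1/2}|v|,\qquad\|v^\top\theta\|_{L^k(\pi)}\le C\ell^{1-1/k}|v|\qquad\text{for all }v .
$$
Condition on a configuration in $\mathcal A$. Rosenthal's inequality gives
$$
(\mathbb E|v^\top f|^k)^{1/k}\le\frac{C\eta}{\ell}\Big(\ell^{1/2}\|v^\top\theta\|_{L^2(\pi)}+\ell^{1/k}\|v^\top\theta\|_{L^k(\pi)}\Big)\le C\eta|v| .\tag{S8}
$$
In particular, the covariance matrix $S$ of the vector $f$ satisfies $S\preceq\Sigma$ for small $\eta$.

**The errors.** Off $\mathcal A$, let $\epsilon\sim N(0,\Sigma)$. On $\mathcal A$, let
$$
\epsilon=f'+G',\qquad G'\sim N(0,\Sigma-S),
$$
where $f'$ has the law of $f$, and $f,f',G'$ are independent. Condition (a) holds by construction.

With $G\sim N(0,\Sigma)$, (S8) shows that the $L^k$ norm of $v^\top\epsilon$ is at most $1+C\eta$ times that of $v^\top G$. This gives (b) for small $\eta$. Since $|f'|\le2^d\eta$, the expectation in (c) is at most $\sqrt2\,e^{C\eta^2}\le2$. So the error law belongs to $\mathcal P_k$.

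**The risk.** Draw $f_0=f$ from the prior. On $\mathcal A$, the data $Y=f+f'+G'$ are symmetric in $f$ and $f'$. For any estimator, conditionally on the covariates,
$$
\mathbb E\|\tilde f-f\|_n^2=\tfrac12\mathbb E\big(\|\tilde f-f\|_n^2+\|\tilde f-f'\|_n^2\big)\ge\tfrac14\mathbb E\|f-f'\|_n^2=\tfrac12\mathbb E\|f\|_n^2 .
$$
By (S6), the right side is at least $c\eta^2w/\ell$. The theorem follows from (S7) and $\mathbb P(\mathcal A)\ge1/2$. ∎

### S2.4 Proof of the convergence rate

Choose a radial Schwartz function $\varphi$ with $\widehat\varphi(\omega)=1$ for $|\omega|\le1$ and $\widehat\varphi(\omega)=0$ for $|\omega|\ge2$. Put $\varphi_a=a^{-d}\varphi(\cdot/a)$ and $S_aF=\varphi_a*F$. The operator $S_a-S_{2a}$ has Fourier multiplier $m(a|\omega|)$, with $m$ supported in $[1/2,2]$.

Now let $\psi$ and $\psi^*$ be real even Schwartz functions whose Fourier transforms have compact support away from zero. Choose them so that the product of these transforms is $\pi(2\pi)^{-d}|t|^{d-1}m(|t|)$. Define $W_a$ using this $\psi$. Then (S5) holds, and Fourier inversion in polar coordinates gives
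$$
(S_a-S_{2a})F(x)=a^{-d-1}\iint W_aF(u,b)\,\psi^*\Big(\frac{u^\top x-b}{a}\Big)\,db\,du .\tag{S9}
$$

Fix a smooth function $0\le\chi\le1$ that equals one on $[0,1]^d$ and is supported in $[-1/2,3/2]^d$. Let $R=2\sqrt d$, so that this support lies in the ball of radius $R$.

**Lemma S2.** *Let $0<p\le1$. For every hidden unit $h$ and every $0<a\le1$,*
$$
\iint|W_a(\chi h)|^p\,db\,du\le C_p\,a^{d+p}.
$$

*Proof.* Write $h(x)=H(v^\top x-t_0)$ with $|v|=1$ and $H(t)=\sigma(\lambda t)$. Constant units are bounded multiples of the case $\lambda=0$. Uniformly in $\lambda$, we have $|H^{(j)}(t)|\le C_j|t|^{-j}$. Since $\psi$ is even, it suffices to consider $u^\top v\ge0$.

The function $\psi$ has Schwartz antiderivatives of every order. Let $F$ be smooth and supported in the ball of radius $R$, and let $z$ be a unit vector. Integrating by parts $J\ge0$ times along $z$ gives
$$
|W_aF(u,b)|\le C_J\,a\,\big(a/|z^\top u|\big)^J\,\|\partial_z^JF\|_\infty .\tag{S10}
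$$

First take $z\perp v$ with $z^\top u=\{1-(u^\top v)^2\}^{1/2}\ge|u-v|/\sqrt2$. As $\partial_zh=0$, (S10) gives
$$
|W_a(\chi h)|\le C_Ja\,(a/|u-v|)^J .
$$

Next suppose that $|b-t_0|>4R|u-v|$, and put $\delta=|b-t_0|\wedge1$. Split $\chi h$ using a smooth cutoff in $(u^\top x-b)/\delta$ that equals one on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$.

On the support of the inner part, $|v^\top x-t_0|\ge\delta/2$. Its $J$th derivatives are therefore $O(\delta^{-J})$, and (S10) with $z=u$ bounds its transform by $C_Ja(a/\delta)^J$. The outer part obeys the same bound by the decay of $\psi$.

Put $\Delta=|u-v|+|b-t_0|$. Combining these estimates with the case $J=0$ of (S10) yields
$$
|W_a(\chi h)(u,b)|\le C_J\,a\,\{1+(\Delta\wedge1)/a\}^{-J}.
$$
Take $Jp\ge d+1$. The $p$th power of this bound has integral at most $Ca^{d+p}$ over the region $|b|\le2R$. On the region $|b|>2R$, the direct bound $C_J(a/|b|)^J$ gives the same conclusion. ∎

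The next inequality takes the place of the Gaussian chaining used by Zhan and Datta. Write $\rho=\rho_k(n,r)$ and $\mathcal G=\mathcal F(2r,2V,\infty)$.

**Proposition S1.** *Let the covariates be i.i.d. uniform. Suppose that, conditionally on them, $\xi\in\mathbb R^n$ satisfies $\mathbb E|v^\top\xi|^k\le C|v|^k$ for all $v$, and $\mathbb E\max_i\xi_i^2\le C\log n$. Then there is a random variable $A$ with $\mathbb EA^2\le C\log^2n$ such that*
$$
|\langle\xi,g\rangle_n|\le A\big(\sqrt\rho\,\|g\|+\rho\big)\qquad\text{for all }g\in\mathcal G .
$$

*Proof.* **Step 1: exponents.** If $k>2d+2$ and $r>n^{d/(2d+1)}$, replace $k$ by $2d+2$. This preserves the hypotheses and the value of $\rho$. We may thus replace the minimum in (2) by $r$. Put
$$
\vartheta=\max\Big(\frac2k,\,1-\frac{2d}k\Big),\qquad p=\min\Big(1,\frac{4d}{k+2d-2}\Big),\qquad e=\frac dk-\frac{1-\vartheta}2\ge0 .
$$
With $k'=k/(k-1)$, direct calculation gives
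$$
\frac1{k'}=\frac{1-\vartheta}p+\frac\vartheta2,\qquad n^{-1/2}r^{\vartheta/2-1/k}=\rho^{1-\vartheta/2+e}.\tag{S11}
$$

Let $F=\chi g$ with $g\in\mathcal G$. By Lemma S2 and the bound $\sum_j|\alpha_j|^p\le Cr^{1-p}$, we have $\|W_aF\|_p^p\le Cr^{1-p}a^{d+p}$. Hölder's inequality between this estimate and (S5) yields
$$
\|W_aF\|_{k'}\le C\,r^{\vartheta/2-1/k}\,a^{d+1/2-e}\,\|F\|_2^\vartheta .\tag{S12}
$$

**Step 2: localization.** The norm $\|g\|$ controls $g$ only inside the cube, so we localize. Partition $(0,1)$, up to a null set, into the intervals $[2^{-j-1},2^{-j})$ for $j\ge1$ and their reflections about $1/2$. Their products partition the cube into boxes $B$. The concentric double of each box lies in the cube, and $\sum_B|B|^\delta<\infty$ for every $\delta>0$.

Let $T_B$ be the coordinatewise affine map from $[0,1]^d$ onto $B$. Put $F_B=\chi\cdot(g\circ T_B)$, and put $Z_i=T_B^{-1}X_i$ when $X_i\in B$. Then
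$$
g\circ T_B\in\mathcal G,\qquad g(X_i)=F_B(Z_i),\qquad\|F_B\|_2\le|B|^{-1/2}\|g\| .
$$

Let $a_B$ be the smallest integer power of two that is at least $\max\{\rho|B|^{-1/2},(n|B|)^{-1}\}$. Call $B$ *large* if $a_B\le1$, and *small* otherwise. There are at most $C\log^dn$ large boxes. On each of them, write
$$
F_B=S_2F_B+\sum_{a_B\le a\le1}(S_a-S_{2a})F_B+(F_B-S_{a_B}F_B),\tag{S13}
$$
where $a$ runs over at most $C\log n$ powers of two.

**Step 3: the main terms.** For a large box and $a_B\le a\le1$, define
$$
\Xi_{B,a}(u,b)=\frac1n\sum_{X_i\in B}\xi_i\,\psi^*\Big(\frac{u^\top Z_i-b}a\Big).
$$
The variables $D_i=1\{X_i\in B\}\,\psi^*((u^\top Z_i-b)/a)^2$ are i.i.d. and bounded, with mean at most $C|B|a(1+|b|)^{-2}$. By the moment hypothesis and Rosenthal's inequality,
$$
\mathbb E|\Xi_{B,a}(u,b)|^k\le Cn^{-k}\,\mathbb E\Big(\sum_iD_i\Big)^{k/2}\le Cn^{-k}\big\{(n\mathbb ED_1)^{k/2}+n\mathbb ED_1\big\}.
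$$
Integrate in $(u,b)$ and use $n|B|a\ge1$. By Jensen's inequality, this gives $\mathbb E\|\Xi_{B,a}\|_k^2\le C|B|a/n$.

By (S9), the term of (S13) at scale $a$ contributes at most $a^{-d-1}\|W_aF_B\|_{k'}\|\Xi_{B,a}\|_k$ to $|\langle\xi,g\rangle_n|$. By (S12), this is at most
$$
A_{B,a}\,n^{-1/2}r^{\vartheta/2-1/k}a^{-e}|B|^{(1-\vartheta)/2}\|g\|^\vartheta ,
$$
where $A_{B,a}$ does not depend on $g$ and $\mathbb EA_{B,a}^2\le C$.

Now use (S11), the bound $a\ge\rho|B|^{-1/2}$, and the inequality $1-\vartheta+e\ge d/k$. The contribution is at most
$$
A_{B,a}|B|^{d/(2k)}\rho^{1-\vartheta/2}\|g\|^\vartheta\le A_{B,a}|B|^{d/(2k)}\big(\sqrt\rho\,\|g\|+\rho\big).\tag{S14}
$$

The term $S_2F_B$ contributes $\int F_B\,\Xi_B$, where $\Xi_B(y)=n^{-1}\sum_{X_i\in B}\xi_i\varphi_2(Z_i-y)$. We have $\mathbb E\|\Xi_B\|_2^2\le C|B|/n$ and $\|F_B\|_2\le C\|F_B\|_2^\vartheta$. So this term obeys the same bound as the term at scale $a=1$.

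Sum (S14) over scales and boxes. By Minkowski's inequality, the total coefficient of $\sqrt\rho\|g\|+\rho$ has second moment at most $C\log^2n$.

**Step 4: the remainders.** We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-n^{-2}$, every intersection $D$ of an axis-parallel box in the cube with a slab contains a fraction at most $2|D|+C\log n/n$ of the covariates.

For a non-constant hidden unit $h$, (S2) gives
$$
|(\chi h)(z)-(\chi h)(z-ay)|\le Ca|y|+\int1\{|v^\top z-t|\le a|y|\}\,\mu(dt).
$$
For a constant unit, the first term suffices. Sum over the points of a large box and integrate against $|\varphi(y)|$. On the event just described, uniformly in $g$,
$$
\frac1n\sum_{X_i\in B}|F_B-S_{a_B}F_B|(Z_i)\le C\Big(|B|a_B+\frac{\log n}n\Big).
$$
The sum over large boxes is at most $C(\rho+n^{-1}\log^{d+1}n)\le C\rho$, because $\rho\ge n^{-k/(k+2d)}$. Off the event, the sum is at most $C$.

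A small box has $|B|<\rho^2$ or $|B|<1/n$. In either case, $|B|\le\rho\,(|B|^{1/2}+|B|^{2d/(k+2d)})$. So the small boxes have total volume at most $C\rho$. Since $n\rho\ge1$, the fraction of covariates in them has second moment at most $C\rho^2$. On these boxes we use $|g|\le2V$.

All remaining terms therefore contribute at most $R_n\max_i|\xi_i|$, where $R_n$ depends only on the covariates and $\mathbb ER_n^2\le C\rho^2$. This contribution has second moment at most $C\rho^2\log n$, so it can be absorbed into $A\rho$. ∎

*Proof of Theorem 4.* We first compare the norms $\|\cdot\|$ and $\|\cdot\|_n$ using Theorem 14.1 of Wainwright (2019). Let a class be star-shaped and uniformly bounded by $b$, and let $\varsigma$ be a vector of independent random signs. If $\delta>0$ satisfies
$$
\mathbb E\sup_{\|g\|\le\delta}|\langle\varsigma,g\rangle_n|\le\delta^2/b ,
$$
then $\|g\|^2\le2\|g\|_n^2+\delta^2$ throughout the class, with probability at least $1-Ce^{-cn\delta^2/b^2}$.

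The class $\mathcal G$ is star-shaped and bounded by $2V$. Proposition S1, applied to $\xi=\varsigma$, verifies the condition with $\delta=C\sqrt\rho\log n$. As $n\rho\ge1$, the exceptional probability is at most $C/n$. Hence there is a random variable $D_n$ such that
$$
\|g\|^2\le2\|g\|_n^2+D_n\quad\text{for all }g\in\mathcal G,\qquad\mathbb ED_n\le C\rho\log^2n .\tag{S15}
$$

Next, $\xi=Q\epsilon$ satisfies the hypotheses of Proposition S1. The first follows from (b) and the eigenvalue bounds. The second follows from (c) and the row sum bound.

Fix $f\in\mathcal F(r,V,M)$, so that $\hat f-f\in\mathcal G$. For every $\eta>0$, Proposition S1 and (S15) give
$$
2\langle Q\epsilon,\hat f-f\rangle_n\le4\eta\|\hat f-f_0\|_n^2+4\eta\|f-f_0\|_n^2+\eta D_n+C_\eta(A^2+1)\rho .
$$
Insert this into (S1) with $\eta=1/(8\Lambda)$ and take expectations. We obtain
$$
\mathbb E\|\hat f-f_0\|_n^2\le C\|f-f_0\|^2+C\rho\log^2n .
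$$
Taking the infimum over $f$ completes the proof. ∎
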